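\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Py}{\mathcal P_y}
\newcommand{\Pm}{\mathcal P_m}
\newcommand{\Ps}{\mathcal P_s}
\newcommand{\Ft}{\tilde F}
\newcommand{\saff}{\hat s_{\mathrm{aff}}}
\newcommand{\Faff}{F^*_{\mathrm{aff}}}
\newcommand{\Fridge}{F^*_{\mathrm{ridge}}}
\newcommand{\Aaff}{\mathcal A_{\mathrm{aff}}}
\newcommand{\Bridge}{\mathcal B_{\mathrm{ridge}}}
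\newcommand{\Robs}{\mathcal R_{\mathrm{obs}}}
\newcommand{\Rsrc}{\mathcal R_{\mathrm{src}}}
\newcommand{\Cmed}{\mathcal C_{\mathrm{med}}}
\newcommand{\Tmed}{\mathcal T_{\mathrm{med}}}
\newcommand{\Rsurr}{\mathcal R_{\mathrm{surr}}}
\newcommand{\Lcoeff}{\mathcal L_{\mathrm{coeff}}}
\newcommand{\Lprobe}{\mathcal L_{\mathrm{probe}}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\DeclareMathOperator{\tr}{tr}

\title{A Successive-Projection Proof of Optimal Reduction for\\
Partially Linear Bayesian Inverse Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a partially linear inverse problem, the forward map is the product
$F(m,s)=G(m)s$ of a medium-dependent matrix and a source vector. For
independent priors, Zhang, Luo, O'Leary-Roseberry, Villa, and Ghattas
determined the best reduced approximation of such a map that is affine in the
retained source coordinates. We give a simpler proof of their theorem. The
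output, source, and medium projections are applied in turn to the residual of
an arbitrary surrogate, and Pythagoras' theorem is used at each step. The
resulting identity gives the optimal affine-in-source approximation, the optimal
blockwise ridge approximation, and the four-term error decomposition, which
previously had three separate proofs. It needs no closedness argument, normal
equations, factorization of conditional laws, or computation of cross terms.
The squared norms of the two intermediate residuals are the two population
training losses of the method, so the identities for these losses follow from
the same steps.
\end{abstract}

\section{Introduction}
\label{sec:intro}

When a linear partial differential equation has both an unknown coefficient and
an unknown forcing, its solution depends nonlinearly on the first and linearly
on the second. Linear observations of the solution then have the
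\emph{partially linear} form $F(m,s)=G(m)s$, where $m$ describes the medium and
$s$ the source. Sampling a Bayesian posterior for $(m,s)$ calls for many
evaluations of $F$, so one looks for a cheap surrogate with few inputs and
outputs.

Zhang, Luo, O'Leary-Roseberry, Villa, and Ghattas~\cite{ZLOVG} reduce the
output, the source, and the medium separately, and keep the surrogate affine in
the retained source coordinates. Their main theorem~\cite[Theorem~3.5]{ZLOVG}
identifies the best surrogate of this kind in prior mean square. It is
$\Py G^*\hat s$, where $\Py$ is the output projector, $G^*$ is the conditional
mean of $G$ given the retained medium coordinates, and $\hat s$ is the affine
reconstruction of the source from its retained coordinates. The proof
in~\cite[Appendices~A and~C]{ZLOVG} starts from a lemma on source moments. It
shows by an isometry that the class of surrogates is closed, reduces to the
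retained outputs, derives and solves conditional normal equations, and obtains
uniqueness from their nondegeneracy. A second argument, which factorizes a
conditional law, gives the optimum without the affine restriction. A third,
which checks that four error terms are pairwise orthogonal, gives the error
decomposition.

We replace these three arguments by one. Let $\Pi_s$ and $\Pi_m$ be the
orthogonal projections onto the admissible functions of $s$ alone and of $m$
alone, so that $\Pi_s s=\hat s$ and $\Pi_mG=G^*$. Each of $\Py$, $\Pi_s$, and
$\Pi_m$ leaves every admissible surrogate $\Ft$ unchanged. On the residual they
therefore act as follows:
\begin{equation}
\label{eq:chain}
Gs-\Ft
\;\xmapsto{\ \Py\ }\;
\Py Gs-\Ft
\;\xmapsto{\ \Pi_s\ }\;
\Py G\hat s-\Ft
\;\xmapsto{\ \Pi_m\ }\;
\Py G^*\hat s-\Ft .
\end{equation}
By Pythagoras' theorem, each arrow lowers the squared norm by the squared norm
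of the part it removes, and that part does not involve $\Ft$. The first residual
is thus smallest exactly when the last one is zero. This is the theorem, and the
three removed parts are the output, source, and medium errors.

\paragraph{Main contributions}
The results are those of~\cite{ZLOVG}; what we contribute is their proof.
\begin{enumerate}[label=\textnormal{(\roman*)},leftmargin=1.1cm]
\item We prove both optimality theorems~\cite[Theorems~3.3 and~3.5]{ZLOVG} in
full from~\eqref{eq:chain}, with existence and uniqueness. They correspond to
two choices of $\Pi_s$. The only calculation is the one-line moment
identity~\eqref{eq:moments}.
\item We obtain the error decomposition~\cite[Proposition~3.7]{ZLOVG} as the
very identity that proves optimality.
\item We identify the probe loss and the coefficient loss of~\cite{ZLOVG} with
the two middle residuals in~\eqref{eq:chain}. The coefficient-loss
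identity~\cite[Proposition~4.1]{ZLOVG} is then the third arrow.
\end{enumerate}
No result of~\cite{ZLOVG} is assumed. For completeness we also derive its
Gaussian corollary, trace formulas, and expected Kullback--Leibler (KL) bound.
For these last deductions we follow the short standard arguments used there and
claim no simplification.

\paragraph{Related work}
The argument draws on ridge approximation, tensor approximation, and surrogates
that preserve linear structure.

First, conditional expectation is the classical optimal profile for a ridge
function; see Zahm, Constantine, Prieur, and Marzouk~\cite[Section~2.1]{ZCPM}.
Chen, Arnaud, Baptista, and Zahm~\cite{CABZ} add an output projection and split
the error into an output part and an input part. These results concern a general
map of a single parameter vector, so the optimum has no product form. Cui and
Zahm~\cite{CZ} turn mean-square forward error into expected posterior error.

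Second, projecting one variable at a time and summing the squared losses is a
standard device in tensor approximation, and we take it from there.
Vannieuwenhoven, Vandebril, and Meerbergen~\cite{VVM} express the error of a
Tucker approximation in this way and base the sequentially truncated
higher-order singular value decomposition on it. Nouy~\cite[Section~3]{Nouy}
treats projections acting on separate variables under a product measure. Pasco
and Nouy~\cite{PN} draw a parallel between the higher-order singular value
decomposition and dimension reduction on separate groups of inputs. Our
observation is that the affine restriction is one more projection of this type,
and that carrying an arbitrary surrogate through the steps proves optimality
together with the error formula. No theorem about tensor products is needed.

Finally, Pham, O'Leary-Roseberry, Ghattas, and Willcox~\cite{NEMO} learn a
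reduced parameter-dependent matrix and retain its linear action. The optimality
theory with both blocks uncertain is due to~\cite{ZLOVG}, which is the closest
earlier work and contains the only earlier proofs we know of. In particular, the
four terms produced by~\eqref{eq:chain} in the affine case are those
of~\cite[Appendix~E]{ZLOVG}. That appendix could be rearranged into another proof
of affine optimality, but it would still rest on the pairwise orthogonality
checks and the moment identities behind them. In~\eqref{eq:chain} the four terms
are never compared with one another.

\section{Partially Linear Forward Maps and Posterior Error}
\label{sec:model}

We fix the model and explain why mean-square approximation is the relevant
problem. Throughout, $|\cdot|$ is the Euclidean norm of a vector or the Frobenius
norm of a matrix. Unmarked expectations are taken under the prior $\pi$, and
$\|f\|^2=\E|f|^2$. Functions that agree almost surely are identified.

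\subsection{Whitened data and the forward-error bound}

Let $\theta\sim\pi$ and $y=F(\theta)+\epsilon$, with
$\epsilon\sim\mathcal N(0,I_n)$ independent of $\theta$. The posterior $\pi^y$
has density proportional to $\exp(-\frac12|y-F(\theta)|^2)$ with respect to
$\pi$. Let $\tilde\pi^y$ be the posterior obtained with a surrogate $\Ft$ in
place of $F$. Then~\cite{CZ}
\begin{equation}
\label{eq:kl}
\E_y\,\KL(\pi^y\,\|\,\tilde\pi^y)\le\tfrac12\|F-\Ft\|^2 .
\end{equation}
To see this, apply the chain rule to the KL divergence between the two joint laws
of $(\theta,y)$. Conditioning on $\theta$ gives the right side of~\eqref{eq:kl}.
Conditioning on $y$ gives the left side plus the nonnegative divergence between
the two laws of $y$. This bound is used only in Proposition~\ref{prop:kl}.

\subsection{Medium and source blocks}

From now on $\theta=(m,s)\in\R^{d_m}\times\R^{d_s}$ and
\[
F(m,s)=G(m)s,\qquad G(m)\in\R^{n\times d_s}.
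\]
We usually omit the argument of $G$, and we also write $s$ for the identity
function on $\R^{d_s}$.

\section{Reduction Theory by Successive Projections}
\label{sec:theory}

This section states the results. Their proofs rest on the single identity in
Appendix~\ref{app:lemma}.

\subsection{Assumptions and retained coordinates}

\begin{assumption}[Product prior with second moments]
\label{ass:standing}
Throughout the paper,
\begin{enumerate}[label=\textnormal{(\roman*)},leftmargin=1.1cm,itemsep=0pt]
\item $\pi=\pi_m\otimes\pi_s$;
\item $G$ is measurable and $\E|G|^2<\infty$;
\item $\E|s|^2<\infty$, and the covariance $C_s$ of $s$ is positive definite.
\end{enumerate}
\end{assumption}

These conditions are implied by~\cite[Assumption~3.1]{ZLOVG}. By~(i),
$\|A(m)v(s)\|\le\|A\|\,\|v\|$ for a matrix function $A$ and a vector function
$v$. This shows that all products below are square integrable.

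Put $\bar s=\E s$ and $R_s=C_s^{-1}$. Fix $\bar m\in\R^{d_m}$ and a symmetric
positive definite $R_m\in\R^{d_m\times d_m}$. Let
$\Phi_y\in\R^{n\times r_y}$, $\Phi_m\in\R^{d_m\times r_m}$, and
$\Phi_s\in\R^{d_s\times r_s}$ be any matrices with
\[
\Phi_y^T\Phi_y=I,\qquad \Phi_m^TR_m\Phi_m=I,\qquad \Phi_s^TR_s\Phi_s=I .
\]
The associated projectors and retained coordinates are
\begin{gather*}
\Py=\Phi_y\Phi_y^T,\qquad \Pm=\Phi_m\Phi_m^TR_m,\qquad \Ps=\Phi_s\Phi_s^TR_s,\\
\mu=\Phi_m^TR_m(m-\bar m),\qquad \alpha=\Phi_s^TR_s(s-\bar s).
\end{gather*}
Since $\Ps s=\Ps\bar s+\Phi_s\alpha$ and $\Phi_s$ is injective, a function of
$\Ps s$ is the same thing as a function of $\alpha$. The same holds for $\Pm m$
and $\mu$.

\subsection{The blockwise ridge optimum}

Write
\[
G^*=\E[G\mid\Pm m],\qquad s^*=\E[s\mid\Ps s].
\]
The first is computed under $\pi_m$ and the second under $\pi_s$.

\begin{definition}[Ridge class]
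The space $\Bridge$ consists of the square-integrable maps
$\Py\,g(\Pm m,\Ps s)$, with $g$ measurable and $\R^n$-valued.
\end{definition}

\begin{theorem}[{Ridge optimum \cite[Theorem~3.3]{ZLOVG}}]
\label{thm:ridge}
The unique minimizer of $\|F-\Ft\|$ over $\Ft\in\Bridge$ is
\[
\Fridge\coloneqq\Py G^*s^*=\E[\Py F\mid\Pm m,\Ps s].
\]
\end{theorem}

Appendix~\ref{app:ridge} contains the proof.

\subsection{The affine-in-source optimum}

The function $s^*$ need not be affine in $\alpha$. The next class imposes affine
dependence, and the theorem after it is the main one.

\begin{definition}[Affine class]
The subspace $\Aaff\subset\Bridge$ consists of the maps
$a(\Pm m)+B(\Pm m)\alpha$, where $a$ and $B$ are measurable and square
integrable, take values in $\R^n$ and $\R^{n\times r_s}$, and satisfy $\Py a=a$
and $\Py B=B$.
\end{definition}

\begin{theorem}[{Affine optimum \cite[Theorem~3.5]{ZLOVG}}]
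\label{thm:affine}
The unique minimizer of $\|F-\Ft\|$ over $\Ft\in\Aaff$, that is, the
$L^2(\pi)$-projection of $F$ onto $\Aaff$, is
\[
\Faff\coloneqq\Py G^*\saff,
\qquad
\saff\coloneqq\bar s+\Phi_s\alpha=\bar s+\Ps(s-\bar s).
\]
The same map is the $L^2(\pi)$-projection of $\Fridge$ onto $\Aaff$.
\end{theorem}

Appendix~\ref{app:affine} contains the proof.

\begin{corollary}[{Gaussian sources \cite[Corollary~3.6]{ZLOVG}}]
\label{cor:gauss}
If $\pi_s$ is Gaussian, then $s^*=\saff$, and hence $\Fridge=\Faff$.
\end{corollary}

Appendix~\ref{app:gauss} contains the proof.

\subsection{The four-term error decomposition}

Define $C_y=\E\big[G\,\E[ss^T]\,G^T\big]$ and $H_{ss}=\E[G^T\Py G]$.

\begin{proposition}[{Error decomposition \cite[Proposition~3.7]{ZLOVG}}]
\label{prop:split}
Every $\Ft\in\Aaff$ satisfies
\begin{equation}
\label{eq:split}
\|F-\Ft\|^2=\Robs+\Rsrc+\Cmed+\Rsurr,
\end{equation}
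where
\begin{align*}
\Robs&\coloneqq\|(I-\Py)F\|^2=\tr\big((I-\Py)C_y(I-\Py)\big),\\
\Rsrc&\coloneqq\|\Py G(s-\saff)\|^2
      =\tr\big(R_s^{-1}(I-\Ps^T)H_{ss}(I-\Ps)\big),\\
\Cmed&\coloneqq\|\Py(G-G^*)\saff\|^2,\\
\Rsurr&\coloneqq\|\Faff-\Ft\|^2 .
\end{align*}
\end{proposition}

Appendix~\ref{app:split} contains the proof.

\subsection{Choice of subspaces and posterior control}

We quote one fact from linear algebra~\cite[Proposition~2.6]{ZCPM}. Let $H$ and
$R$ be symmetric, with $H$ positive semidefinite and $R$ positive definite. Let
$Hv_i=\lambda_iRv_i$, where $\lambda_1\ge\lambda_2\ge\cdots$ and the $v_i$ form an
$R$-orthonormal basis. Then
\begin{equation}
\label{eq:eig}
\min_{P^2=P,\ \operatorname{rank}P=r}
\tr\big(R^{-1}(I-P^T)H(I-P)\big)=\sum_{i>r}\lambda_i,
\end{equation}
and $P=\sum_{i\le r}v_iv_i^TR$ is a minimizer. Thus the leading eigenvectors of
$C_y$ minimize $\Robs$, and, given $\Py$, those of the pair $(H_{ss},R_s)$
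minimize $\Rsrc$. The medium term needs a further hypothesis, which is used in
this subsection only.

\begin{assumption}[Smoothness and Poincar\'e inequality]
\label{ass:poincare}
The map $G$ is $C^1$ with square-integrable partial derivatives. Moreover, every
vector-valued $C^1$ function $h(m)$ with $h$ and $\nabla h$ square integrable
satisfies
\[
\big\|h-\E[h\mid\Pm m]\big\|^2\le
\tr\big(R_m^{-1}(I-\Pm^T)\,\E[\nabla h^T\nabla h]\,(I-\Pm)\big)
\]
for every choice of $\Pm$.
\end{assumption}

Let $J_v=\nabla_m(G(m)v)$ for $v\in\R^{d_s}$. Let $\phi_1,\dots,\phi_{r_s}$ be the
columns of $\Phi_s$, and put $\phi_0=\bar s$.

\begin{proposition}[{Medium and posterior bounds \cite[Proposition~3.9]{ZLOVG}}]
\label{prop:kl}
Under Assumption~\ref{ass:poincare}, the matrix
$H_{mm}\coloneqq\E[J_{\saff}^T\Py J_{\saff}]$ equals
$\sum_{i=0}^{r_s}\E[J_{\phi_i}^T\Py J_{\phi_i}]$, and
\[
\Cmed\le\Tmed\coloneqq\tr\big(R_m^{-1}(I-\Pm^T)H_{mm}(I-\Pm)\big).
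\]
For every $\Ft\in\Aaff$,
\[
\E_y\,\KL(\pi^y\,\|\,\tilde\pi^y)\le\tfrac12(\Robs+\Rsrc+\Tmed+\Rsurr).
\]
Given $\Py$, $\Ps$, and $r_m$, the leading eigenvectors of $(H_{mm},R_m)$
minimize $\Tmed$.
\end{proposition}

Appendix~\ref{app:kl} contains the proof.

\section{Training Losses as Intermediate Residuals}
\label{sec:losses}

The chain~\eqref{eq:chain} also accounts for the objectives with which the
surrogate is trained. Table~\ref{tab:chain} lists the correspondence.

\begin{table}[htbp]
\centering
\caption{The four residuals in~\eqref{eq:chain} for the affine class. Each
projection removes one term of the error.}
\label{tab:chain}
\medskip
\begin{tabular}{@{}lll@{}}
\toprule
\textbf{Residual} & \textbf{Its squared norm is the} & \textbf{Value}\\
\midrule
$Gs-\Ft$           & forward error             & $\Robs+\Rsrc+\Cmed+\Rsurr$\\
$\Py Gs-\Ft$       & probe loss $\Lprobe$       & $\Rsrc+\Cmed+\Rsurr$\\
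$\Py G\saff-\Ft$   & coefficient loss $\Lcoeff$ & $\Cmed+\Rsurr$\\
$\Py G^*\saff-\Ft$ & surrogate error           & $\Rsurr$\\
\bottomrule
\end{tabular}
\end{table}

The surrogates trained in~\cite{ZLOVG} have the form
$\Ft=\Phi_y\big(\tilde q(\mu)+\tilde Q(\mu)\alpha\big)$. We take $\tilde q$ and
$\tilde Q$ square integrable, so that $\Ft\in\Aaff$. They are fitted either to
sampled outputs or to coefficients, with population losses
\begin{align*}
\Lprobe&=\|\tilde q+\tilde Q\alpha-\Phi_y^TF\|^2,\\
\Lcoeff&=\|\tilde q-\Phi_y^TG\bar s\|^2+\|\tilde Q-\Phi_y^TG\Phi_s\|^2 .
\end{align*}

\begin{proposition}[{Loss identities \cite[Proposition~4.1 and Appendix~J.2]{ZLOVG}}]
\label{prop:loss}
One has
\[
\Lcoeff=\Cmed+\Rsurr,\qquad \Lprobe=\Rsrc+\Lcoeff,
\]
and
$\Cmed=\|\Phi_y^T(G-G^*)\bar s\|^2+\|\Phi_y^T(G-G^*)\Phi_s\|^2$.
Both losses have the unique minimizer $\tilde q=\Phi_y^TG^*\bar s$,
$\tilde Q=\Phi_y^TG^*\Phi_s$.
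\end{proposition}

Appendix~\ref{app:loss} contains the proof.

\section{Conclusion}

Under a product prior, a reduced surrogate is unchanged by three orthogonal
projections, one for each of the output, the source, and the medium. Applying
them in turn to its residual proves the two optimality theorems of~\cite{ZLOVG},
the error decomposition, and the loss identities. The ridge theory and the affine
theory differ only in the source projection.

The argument relies on independence of the two blocks, and it optimizes the
surrogate for fixed subspaces. It does not address the joint choice of the three
subspaces. It does not rely on linearity in the source, however.
Remark~\ref{rem:poly} gives the fixed-subspace optimum for polynomial source
dependence, which is part of an extension proposed in~\cite[Section~6]{ZLOVG}.

\appendix

\section{The successive-projection identity}
\label{app:lemma}

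Let $\Pi_m=\E[\,\cdot\mid\Pm m]$, the orthogonal projection of $L^2(\pi_m)$ onto
the functions of $\Pm m$. Let $\Pi_s$ be any orthogonal projection of
$L^2(\pi_s)$. Both act entrywise on vectors and matrices. On a function of
$(m,s)$, each acts in its own variable, for almost every fixed value of the
other.

\begin{lemma}[Successive projections]
\label{lem:chain}
Put $\hat s=\Pi_ss$. If $\Ft\in L^2(\pi;\R^n)$ is fixed by $\Py$, $\Pi_s$, and
$\Pi_m$, then
\begin{equation}
\label{eq:master}
\|F-\Ft\|^2
=\underbrace{\|(I-\Py)Gs\|^2+\|\Py G(s-\hat s)\|^2+\|\Py(G-G^*)\hat s\|^2}
 _{\text{does not depend on }\Ft}
+\|\Py G^*\hat s-\Ft\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
For fixed $m$ the matrix $\Py G$ is constant, and for fixed $s$ the vector
$\hat s$ is constant. Linearity of the projections therefore gives
\[
Gs-\Ft
\;\xmapsto{\ \Py\ }\;
\Py Gs-\Ft
\;\xmapsto{\ \Pi_s\ }\;
\Py G\hat s-\Ft
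\;\xmapsto{\ \Pi_m\ }\;
\Py G^*\hat s-\Ft .
\]
Each arrow $e\mapsto e'$ satisfies
\begin{equation}
\label{eq:step}
\|e\|^2=\|e-e'\|^2+\|e'\|^2 .
\end{equation}
This is Pythagoras' theorem in $\R^n$, $L^2(\pi_s;\R^n)$, and $L^2(\pi_m;\R^n)$,
respectively, integrated over the fixed variables by Tonelli's theorem for
$\pi_m\otimes\pi_s$. Adding the three equalities gives~\eqref{eq:master}.
\end{proof}

\section{Proof of the blockwise ridge optimum}
\label{app:ridge}

\begin{proof}[Proof of Theorem~\ref{thm:ridge}]
Take $\Pi_s=\E[\,\cdot\mid\Ps s]$, so that $\hat s=s^*$. An element of $\Bridge$
has values in the range of $\Py$, is a function of $\Ps s$ for fixed $m$, and is
a function of $\Pm m$ for fixed $s$. Hence~\eqref{eq:master} applies and reads
\begin{equation}
\label{eq:ridge}
\|F-\Ft\|^2=\text{const}+\|\Fridge-\Ft\|^2,\qquad\Ft\in\Bridge .
\end{equation}
Since $\Fridge\in\Bridge$, it is the unique minimizer.

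In the case $\Py=I$, this says that $G^*s^*$ is the best approximation of $F$ by
a function of $(\Pm m,\Ps s)$. In other words,
$G^*s^*=\E[F\mid\Pm m,\Ps s]$. Multiplying by $\Py$ gives the stated formula.
\end{proof}

\section{Proof of the affine-in-source optimum}
\label{app:affine}

\begin{proof}[Proof of Theorem~\ref{thm:affine}]
The definition of $\alpha$ gives
\begin{equation}
\label{eq:moments}
\E\alpha=0,\qquad
\E[s\alpha^T]=C_sR_s\Phi_s=\Phi_s,\qquad
\E[\alpha\alpha^T]=\Phi_s^TR_s\Phi_s=I .
\end{equation}
Thus $1,\alpha_1,\dots,\alpha_{r_s}$ are orthonormal in $L^2(\pi_s)$, and the
orthogonal projection $\Pi_s$ onto their span sends $s$ to
$\E s+\E[s\alpha^T]\alpha=\saff$. Every $a(\Pm m)+B(\Pm m)\alpha$ in $\Aaff$ is
fixed by $\Py$, $\Pi_s$, and $\Pi_m$, so~\eqref{eq:master} reads
\[
\|F-\Ft\|^2=\text{const}+\|\Faff-\Ft\|^2,\qquad\Ft\in\Aaff .
\]
The map $\Faff$ belongs to $\Aaff$, with $a=\Py G^*\bar s$ and
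$B=\Py G^*\Phi_s$, and is therefore the unique minimizer. By~\eqref{eq:ridge},
$\|\Fridge-\Ft\|$ and $\|F-\Ft\|$ have the same minimizer over
$\Aaff\subset\Bridge$, which is the last assertion.
\end{proof}

\begin{remark}[Polynomial source dependence]
\label{rem:poly}
The proof of Lemma~\ref{lem:chain} is unchanged for $F=G(m)\psi(s)$, with $\psi$
any square-integrable vector function and $\Pi_s\psi$ in place of $\hat s$.
Suppose that $\E|s|^{2p}<\infty$, and let $\Pi_s$ project onto the polynomials of
degree at most $p$ in $\alpha$. Then $\Py G^*\,\Pi_s\psi$ is the unique best
approximation of $F$ among the elements of $\Bridge$ that are, for fixed $m$,
polynomials of degree at most $p$ in $\alpha$.
\end{remark}

\section{Proof of the Gaussian corollary}
\label{app:gauss}

\begin{proof}[Proof of Corollary~\ref{cor:gauss}]
By Appendix~\ref{app:affine}, the entries of $s-\saff$ are orthogonal to
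$1,\alpha_1,\dots,\alpha_{r_s}$. So $s-\saff$ is centered and uncorrelated with
$\alpha$. The two vectors are jointly Gaussian and hence independent, which gives
$s^*-\saff=\E[s-\saff\mid\alpha]=0$.
\end{proof}

\section{Proof of the four-term error decomposition}
\label{app:split}

\begin{proof}[Proof of Proposition~\ref{prop:split}]
Equation~\eqref{eq:split} is~\eqref{eq:master} for the projection $\Pi_s$ of
Appendix~\ref{app:affine}. Integrating first in $s$ gives $\E[FF^T]=C_y$, and
with it the trace formula for $\Robs$. Since $s-\saff=(I-\Ps)(s-\bar s)$,
integrating first in $m$ gives
\[
\Rsrc=\E\big[(s-\bar s)^T(I-\Ps^T)H_{ss}(I-\Ps)(s-\bar s)\big]
=\tr\big(C_s(I-\Ps^T)H_{ss}(I-\Ps)\big). \qedhere
\]
\end{proof}

\section{Proof of the medium and posterior bounds}
\label{app:kl}

\begin{proof}[Proof of Proposition~\ref{prop:kl}]
We have $J_{\saff}=J_{\phi_0}+\sum_{i\ge1}\alpha_iJ_{\phi_i}$, so the two
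expressions for $H_{mm}$ agree by orthonormality of
$1,\alpha_1,\dots,\alpha_{r_s}$. For fixed $s$, apply
Assumption~\ref{ass:poincare} to $h(m)=\Py G(m)\saff$, whose conditional mean is
$\Py G^*\saff$ and whose Jacobian is $\Py J_{\saff}$. Integrating over $s$ gives
$\Cmed\le\Tmed$. The KL bound now follows from~\eqref{eq:kl}
and~\eqref{eq:split}, and the last assertion from~\eqref{eq:eig}.
\end{proof}

\section{Proof of the loss identities}
\label{app:loss}

\begin{proof}[Proof of Proposition~\ref{prop:loss}]
The columns of $\Phi_y$ are orthonormal, so $\Lprobe=\|\Py Gs-\Ft\|^2$. The
functions $1,\alpha_1,\dots,\alpha_{r_s}$ are also orthonormal, so
\begin{equation}
\label{eq:parseval}
\|\Phi_y(u+U\alpha)\|^2=\|u\|^2+\|U\|^2
\end{equation}
for square-integrable $u(m)$ and $U(m)$. This gives
$\Lcoeff=\|\Py G\saff-\Ft\|^2$ and the stated formula for $\Cmed$. The two loss
identities are now~\eqref{eq:step} for the third and second arrows. Each loss
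thus differs from $\Rsurr$ by a constant, and by~\eqref{eq:parseval}
\[
\Rsurr=\|\tilde q-\Phi_y^TG^*\bar s\|^2+\|\tilde Q-\Phi_y^TG^*\Phi_s\|^2 ,
\]
which identifies the minimizer.
\end{proof}

\end{document}
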